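# A Short Proof of the Misclustering Bound for SR-FCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Harshvardhan, Ghosh and Mazumdar on clustered Federated Learning (FL). The theorem bounds the probability that their algorithm, SR-FCA, returns a wrong clustering after one refinement step. The original argument follows missing, split and impure clusters through that step. We show that none of these needs to be analyzed: outside an event already covered by the claimed bound, the initial clustering is exact and refinement leaves it unchanged. As printed, the theorem is false. Its general bound needs a condition on the bias of the trimmed mean, and its constants cannot all be absolute. We give a counterexample for each point. We prove the corrected bound with two of its five terms deleted, and we prove the headline gain of a factor $1/m$ with no added assumption on the data.

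## 1 Introduction

In Federated Learning, many machines train models together while keeping their data local. When their data distributions differ widely, it is natural to group similar machines and train one model per group. The algorithm IFCA of Ghosh et al. (2020) does this, given a warm start and the number of groups.

Harshvardhan, Ghosh and Mazumdar (2022), cited below as [HGM], introduced SR-FCA to avoid both requirements. It clusters $m$ locally trained models by thresholding their distances (`ONE_SHOT`), and then revises the clusters using robustly trained cluster models (`REFINE`). They bound the failure probability of `ONE_SHOT` by a quantity $p$. Their main result, Theorem 5.1, gives a five-term bound after one call to `REFINE`, and concludes that suitable parameters make the error nearly as small as $p/m$. This paper gives a simpler proof of that result.

### 1.1 Our Contributions

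#### 1.1.1 Guarantees

We prove both assertions of the theorem with explicit constants (Theorem 1 and Corollary 1). The five-term bound holds without its first two terms, and the final bound improves to $3p^2/m$. We drop one of the two sample-size conditions. We also drop the requirement that the size parameter be proportional to the smallest cluster.

The literal statement cannot be proved, and ours differs from it in three ways.

1. The five-term bound assumes that trimming does not bias the population gradients too much. The proof in [HGM] tacitly takes this bias to be zero. Without a condition of this kind, the bound fails for every trimming level (Proposition 1).
2. The unspecified constants in the exponents do not depend on the numbers of machines and samples, but they do depend on the separation. Such dependence is unavoidable (Proposition 2).
3. The optimization error is written for the step size $\eta$ actually used. The printed formula is the case $\eta=1/L$.

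#### 1.1.2 Technical Novelty

The proof in [HGM] uses nine lemmas and imports the trimmed-mean analysis of Yin et al. (2018). It treats four failures separately: a cluster disappears, a cluster has too many impurities, merging errs, or reassignment errs. The first two require counting arguments in a random graph with dependent edges. The purpose of this work is to raise the gradient error tolerated at each machine from a level $\Delta$ to $\gamma\Delta$, with $\gamma<2$.

Our observation is that `ONE_SHOT` already tolerates $2\Delta$. A gradient error $E$ displaces gradient descent by at most $E/\mu$, where $\mu$ is the strong convexity parameter, whereas [HGM] use $2E/\mu$. It therefore suffices to show that the true clustering is a fixed point of `REFINE`. This involves only the true clusters, which are nonrandom and contain no outliers. A single triangle inequality then handles initialization, reassignment and merging together.

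## 2 Related Work

The closest earlier argument is that of Ghosh et al. (2019). For machines with identical distributions within each cluster, they recover the clusters by thresholding local minimizers and then run trimmed-mean descent. Armacki et al. (2022) likewise combine tail bounds for local models with a deterministic recovery condition. The triangle inequality (6) and the estimate (7) below are taken from [HGM].

Our tools are standard, and we include their proofs. The error level $E/\mu$ for inexact gradient descent is known; see Schmidt et al. (2011). The concentration bounds use the lemma of Hoeffding (1963), the usual Gaussian linearization of a square, and the chaining method of Dudley (1967). Our lower bound uses the two-point method of Le Cam (1973).

Chen et al. (2019) showed that median-based descent can fail on heterogeneous data because the median gradient differs from the mean gradient; see also Allouah et al. (2023). Proposition 1 is an instance of that phenomenon in which the machines of a cluster even share a minimizer.

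A later version of [HGM] appeared in TMLR in 2024. Our statement numbers, comparisons and corrections refer to the arXiv text only.

## 3 Problem Formulation

There are $m$ machines. An unknown partition $\mathcal C^\star$ divides them into clusters $G_1,\dots,G_C$, the smallest of size $c_{\min}$. Machine $i$ holds $n_i\ge n$ samples $z_{i,j}\sim\mathcal D_i$, and all samples are independent. Models lie in a closed convex set $\mathcal W\subset\mathbb R^d$ of diameter $D$, and norms are Euclidean. For a loss $f(w;z)$, put

$$
f_i(w)=\frac1{n_i}\sum_{j=1}^{n_i}f(w;z_{i,j}),\qquad F_i(w)=\mathbb E f_i(w),\qquad \mathcal F_c(w)=\frac1{|G_c|}\sum_{i\in G_c}F_i(w).
$$

Let $w_i^\star$ and $\omega_c^\star$ minimize $F_i$ and $\mathcal F_c$ over $\mathcal W$.

**Definition 1 (Clustering structure).** There are constants $0\le\epsilon_1<\epsilon_2$ such that $\|w_i^\star-w_j^\star\|\le\epsilon_1$ when $i$ and $j$ share a cluster, and $\|w_i^\star-w_j^\star\|\ge\epsilon_2$ otherwise.

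## 4 Algorithm: SR-FCA

As in the analysis of [HGM], the parameters are a threshold $\lambda\in(\epsilon_1,\epsilon_2)$, a size $t\le c_{\min}$, a trimming level $\beta\in(0,\frac12)$, a step size $\eta$, an iteration count $T$, and an arbitrary start $w_0\in\mathcal W$.

*Descent along $g$* means $T$ iterations of $w\mapsto\operatorname{proj}_{\mathcal W}(w-\eta g(w))$ from $w_0$. The trimmed mean $\operatorname{TrMean}_\beta$ of $J$ numbers discards the $\lfloor\beta J\rfloor$ largest and the $\lfloor\beta J\rfloor$ smallest, and averages the rest. On vectors it acts coordinatewise.

### 4.1 `ONE_SHOT()`

Machine $i$ computes $w_i$ by descent along $\nabla f_i$. Machines $i$ and $j$ are joined when $\|w_i-w_j\|\le\lambda$. Correlation clustering (Bansal et al., 2002) is applied to this graph, and the groups with at least $t$ machines form $\mathcal C_0$.

### 4.2 `REFINE()`

This step turns $\mathcal C_0$ into $\mathcal C_1$ using three subroutines.

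- `TrimmedMeanGD` computes a model for each current cluster $S$ by descent along $\operatorname{TrMean}_\beta\{\nabla f_i:i\in S\}$.
- `RECLUSTER` assigns machine $i$ to the cluster whose model is nearest to $w_i$.
- `MERGE` joins clusters whose models are within distance $\lambda$, applies correlation clustering, and keeps the merged groups with at least $t$ machines.

We use only one property of correlation clustering: on a disjoint union of cliques, it returns those cliques.

## 5 Theoretical Guarantees

We make the assumptions of [HGM], for every $z$ and on $\mathcal W$.

**Assumption 1 (Strong convexity).** $f(\cdot;z)$ is $\mu$-strongly convex.

**Assumption 2 (Smoothness).** $\nabla f(\cdot;z)$ is $L$-Lipschitz.

**Assumption 3 (Lipschitz).** $|\partial_kf(\cdot;z)|\le L_k$ for each coordinate $k$. Write $\hat L^2=\sum_kL_k^2$.

Let $0<\eta\le1/L$, and set

$$
\tau=(1-\eta\mu)^{T/2}D,\qquad \Delta_\lambda=\min\{\epsilon_2-\lambda,\lambda-\epsilon_1\},\qquad B=\sqrt{2\hat L\epsilon_1/\mu}.
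$$

The margins $\Delta$ and $\Delta'$ of [HGM] are defined by

$$
\frac{\Delta_\lambda}2=\tau+\frac{2\Delta}\mu=\tau+\frac{2\Delta'}\mu+B. \tag{1}
$$

Like them, we assume $\Delta'>0$ throughout. They print $\mu/L$ in place of $\eta\mu$ in $\tau$. That cannot serve for all $\eta\le1/L$, since a tiny step leaves every model near $w_0$.

Put $p=md\exp\big(-nb_2\Delta/(\hat L\sqrt d)\big)$. Theorem 5.1 of [HGM] assumes

$$
\beta t=\Theta(c_{\min}),\qquad \min\Big\{\frac{n^{2/3}\Delta'^{4/3}}{D^{2/3}},\ \frac{n^2\Delta'^2}{\hat L^2\log c_{\min}}\Big\}\gtrsim d. \tag{2}
$$

Its first assertion involves unspecified positive constants $a_1,a_2,a_3,b_2$. It says that for $\gamma_1\in(1,2)$ and $\gamma_2\in(1,2-\frac{\mu B}{2\Delta})$,

$$
\Pr[\mathcal C_1\ne\mathcal C^\star]\le\frac m{c_{\min}}e^{-a_1c_{\min}}+\frac mte^{-a_2m}+(1-\beta)m\Big(\frac pm\Big)^{\gamma_1}+m\Big(\frac pm\Big)^{\gamma_2}+\frac{8dm}te^{-a_3n\Delta'/(2\hat L)}. \tag{3}
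$$

Its second assertion concerns large $m,n,\Delta'$ with $B\ll2\Delta'/\mu$. It says that $\beta$ can then be selected so that, for small constants $\rho_1,\rho_2>0$,

$$
\Pr[\mathcal C_1\ne\mathcal C^\star]\le\frac{\rho_1}{m^{1-\rho_2}}\,p. \tag{4}
$$

We begin with the initialization. Say that a point **represents** cluster $c$ if its distance from $w_i^\star$ is less than $\Delta_\lambda/2$ for some $i\in G_c$.

**Lemma 1 (Error after `ONE_SHOT`).** *With probability at least $1-\sqrt2\,me^{-n\Delta^2/\hat L^2}$, every $w_i$ represents the cluster of machine $i$. On this event $\mathcal C_0=\mathcal C^\star$.*

The proof is in Appendix A. For the refinement step, define the **trimming bias**

$$
\zeta=\max_c\sup_{w\in\mathcal W}\big\|\operatorname{TrMean}_\beta\{\nabla F_i(w):i\in G_c\}-\nabla\mathcal F_c(w)\big\|.
$$

**Theorem 1 (One step `REFINE()`).**

*(a) Suppose that $\zeta\le\Delta'$ and*

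$$
\frac{n^{2/3}\Delta'^{4/3}}{D^{2/3}}\ge\Big(\frac{800L\hat L}{1-2\beta}\Big)^{2/3}d. \tag{5}
$$

*Then*

$$
\Pr[\mathcal C_1\ne\mathcal C^\star]\le\sqrt2\,m\exp\Big(-\frac{n\Delta^2}{\hat L^2}\Big)+3C\exp\Big(-\frac{(1-2\beta)n\Delta'^2}{400\hat L^2}\Big).
$$

*(b) Suppose instead that $\mu B\le\Delta/4$ and $\beta\le\Delta/(8\hat L)$. Then*

$$
\Pr[\mathcal C_1\ne\mathcal C^\star]\le3m\exp\Big(-\frac{n\Delta^2}{\hat L^2}\Big).
$$

**Corollary 1 (The bounds of [HGM]).** *Take any constants*

$$
0<b_2\le\frac{\sqrt d\,\Delta}{2\hat L},\qquad 0<a_3\le\frac{(1-2\beta)\Delta'}{200\hat L}.
$$

*Under the conditions of (a), inequality (3) holds for all $\gamma_1,\gamma_2\in(1,2]$, even with its first two terms deleted. Under the conditions of (b), the error probability is at most $3p^2/m$. Hence (4) holds for any $\rho_1>0$ and $\rho_2\ge0$ once $n$ is large enough that $p\le\rho_1m^{\rho_2}/3$.*

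Both results are proved in Appendix B.

**Remark 1 (Hypotheses).** Condition (5) is the first sample-size condition in (2), with its hidden factor made explicit. The rest of (2) is not needed. The conditions of (b) are those of the second assertion of [HGM]: $B$ is small and $\beta$ may be selected.

**Remark 2 (Trimming bias).** If the machines in each cluster share a distribution, then $\zeta=0$ for every $\beta$. In general $\zeta\le2\beta\hat L$, by Lemma 4(ii) below. Lemma 10 of [HGM] claims that the trimmed empirical gradient converges to $\nabla\mathcal F_c$ as $n\to\infty$, which forces $\zeta=0$. So the condition $\zeta\le\Delta'$ excludes no instance on which that lemma is valid.

**Remark 3 (The gain of $1/m$).** The gain does not come from choosing $b_2$ artificially small. The largest permitted $b_2$ gives $p=mde^{-n\Delta^2/(2\hat L^2)}$, whose exponent is the one Hoeffding's inequality gives for a gradient error of size $\Delta$. Note, however, that (4) compares the error with the upper bound $p$. Neither (4) nor our theorem says that `REFINE` improves on the actual error of `ONE_SHOT`.

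### 5.1 Why the corrections are needed

The next two propositions are proved in Appendix D.

**Proposition 1 (A bias condition is needed).** *For every $\beta\in(0,\frac12)$ there are noiseless instances with $d=3$ and $\epsilon_1=0$, in which $m,n\to\infty$ while $\mu,L,\hat L,D$ and $\Delta'>0$ stay fixed, such that (2) holds and $\Pr[\mathcal C_1\ne\mathcal C^\star]=1$. Thus (3) fails for all positive constants independent of $m$ and $n$.*

**Proposition 2 (The constants are not absolute).** *There are families of instances with $d=1$, $\zeta=\epsilon_1=0$ and arbitrarily small $\Delta/\hat L$ with the following property. If (2) implies (3) on such a family, with positive constants independent of $m$ and $n$, then $\min\{b_2,a_3/2\}\le256\Delta/\hat L$.*

**Remark 4 (Further steps).** Our proof shows that $\mathcal C^\star$ is a fixed point, so Theorem 1 holds after any number $R$ of refinements on the same data. We do not claim the decay in $R$ under resampling stated in Theorem 5.2 of [HGM]. In the instances of Proposition 2, two machines from different clusters draw identical samples in the last round with a positive probability independent of $R$, which rules out such decay. We do not treat their Theorem 5.3 on estimation rates.

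# Appendix

## A Proof of Lemma 1

We use two standard facts, proved in Appendix C. Write $\xi_i(w)=\nabla f_i(w)-\nabla F_i(w)$.

**Lemma 2 (Inexact descent).** *Let $h$ be $\mu$-strongly convex and $L$-smooth on $\mathcal W$, and let $u$ minimize a differentiable function $F$ over $\mathcal W$. Suppose that*

$$
\|g(w)-\nabla h(w)\|+\|\nabla h(u)-\nabla F(u)\|\le E\qquad\text{for all }w\in\mathcal W.
$$

*Then descent along $g$ ends within distance $\tau+E/\mu$ of $u$.*

**Lemma 3 (Concentration).** *Let $G$ be a fixed nonempty set of machines.*

*(i) For fixed $w\in\mathcal W$ and $s>0$,*

$$
\Pr\Big[\Big\|\frac1{|G|}\sum_{i\in G}\xi_i(w)\Big\|\ge s\Big]\le\sqrt2\,e^{-n|G|s^2/(4\hat L^2)}.
$$

*(ii) For $x\ge2d^{3/2}LD/\hat L$,*

$$
\Pr\Big[\sup_{w\in\mathcal W}\frac1{|G|}\sum_{i\in G}\|\xi_i(w)\|^2\ge\frac{400\hat L^2x}n\Big]\le3e^{-x}.
$$

Apply Lemma 3(i) to each single machine. Except with probability $\sqrt2\,me^{-n\Delta^2/\hat L^2}$, we have $\|\xi_i(w_i^\star)\|<2\Delta$ for all $i$. Lemma 2 with $h=f_i$, $F=F_i$ and $g=\nabla f_i$ then gives

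$$
\|w_i-w_i^\star\|<\tau+2\Delta/\mu=\Delta_\lambda/2.
$$

So each $w_i$ represents its own cluster.

If $y$ represents $c$ and $y'$ represents $c'$, the triangle inequality gives

$$
\begin{aligned}
\|y-y'\|&<\epsilon_1+\Delta_\lambda\le\lambda&&\text{if }c=c',\\
\|y-y'\|&>\epsilon_2-\Delta_\lambda\ge\lambda&&\text{if }c\ne c'.
\end{aligned} \tag{6}
$$

The graph built by `ONE_SHOT` is therefore the disjoint union of cliques on $G_1,\dots,G_C$. Each has at least $t$ vertices, so $\mathcal C_0=\mathcal C^\star$. ∎

## B Proof of Theorem 1

### B.1 Preliminaries

We need two properties of the trimmed mean, also proved in Appendix C.

**Lemma 4 (Trimmed mean).** *Let $x,y\in\mathbb R^J$.*

*(i) $|\operatorname{TrMean}_\beta(x)-\operatorname{TrMean}_\beta(y)|^2\le\|x-y\|^2/((1-2\beta)J)$.*

*(ii) If $|x_i|\le b$ for all $i$, then $\operatorname{TrMean}_\beta(x)$ is within $2\beta b$ of the mean of $x$.*

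Let $g_c=\operatorname{TrMean}_\beta\{\nabla f_i:i\in G_c\}$, and let $\omega_c$ be the result of descent along $g_c$. These are defined from the true clusters, whatever $\mathcal C_0$ turns out to be. We therefore never condition on $\mathcal C_0$.

### B.2 Analysis of `REFINE()`

Suppose that the event of Lemma 1 holds and that each $\omega_c$ represents $c$. Then $\mathcal C_0=\mathcal C^\star$, so `TrimmedMeanGD` returns exactly the models $\omega_c$. By (6), each $w_i$ is closer than $\lambda$ to its own cluster model and farther than $\lambda$ from every other, so `RECLUSTER` moves no machine. By (6) again, the graph of `MERGE` has no edges. Hence $\mathcal C_1=\mathcal C^\star$.

It remains to bound the probability that some $\omega_c$ fails to represent $c$. For $j\in G_c$, strong convexity, the minimality of each $w_i^\star$, and $\|\nabla F_i\|\le\hat L$ give

$$
\frac\mu2\|w_j^\star-\omega_c^\star\|^2\le\mathcal F_c(w_j^\star)-\mathcal F_c(\omega_c^\star)\le\frac1{|G_c|}\sum_{i\in G_c}\big(F_i(w_j^\star)-F_i(w_i^\star)\big)\le\hat L\epsilon_1. \tag{7}
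$$

Thus $\|w_j^\star-\omega_c^\star\|\le B$. By (1), $\omega_c$ represents $c$ whenever Lemma 2 applies with $g=g_c$, $F=\mathcal F_c$ and some $E<2\Delta'$. The two parts of the theorem correspond to two choices of $h$.

**Part (a).** Take $h=\mathcal F_c$. Applying Lemma 4(i) in each coordinate gives

$$
\|g_c(w)-\nabla\mathcal F_c(w)\|\le\zeta+\Big(\frac1{(1-2\beta)|G_c|}\sum_{i\in G_c}\|\xi_i(w)\|^2\Big)^{1/2}.
$$

By (5), Lemma 3(ii) applies with $x=(1-2\beta)n\Delta'^2/(400\hat L^2)$. Except with probability $3e^{-x}$, the supremum over $w$ of the last term is less than $\Delta'$, and then we may take $E<2\Delta'$. Summing over the $C$ clusters and adding the failure probability of Lemma 1 proves (a).

**Part (b).** If $G_c=\{i\}$, then $\omega_c=w_i$, which Lemma 1 covers. There are at most $m/2$ other clusters. For each of them take $h=|G_c|^{-1}\sum_{i\in G_c}f_i$. Applying Lemma 4(ii) in each coordinate gives $\|g_c(w)-\nabla h(w)\|\le2\beta\hat L\le\Delta/4$ for all $w$.

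Since $|G_c|\ge2$, Lemma 3(i) gives $\|\nabla h(\omega_c^\star)-\nabla\mathcal F_c(\omega_c^\star)\|<3\Delta/2$, except with probability at most $\sqrt2e^{-n\Delta^2/\hat L^2}$. We may then take

$$
E<7\Delta/4\le2\Delta-\mu B=2\Delta'.
$$

The total failure probability is at most $\sqrt2\,(m+m/2)\,e^{-n\Delta^2/\hat L^2}$, which proves (b). ∎

### B.3 Proof of Corollary 1

Let $q=e^{-n\Delta^2/(2\hat L^2)}\le1$. The choice of $b_2$ gives $p/m\ge q$, so $(p/m)^\gamma\ge q^2$ for $\gamma\in(1,2]$. Since $2-\beta>\sqrt2$, the third and fourth terms of (3) together are at least $\sqrt2\,mq^2$, the first term in (a). Since $C\le m/t$, the choice of $a_3$ makes the fifth term of (3) at least the second term in (a). Finally, the bound in (b) is $3mq^2\le3p^2/m$. ∎

## C Proofs of the Technical Lemmas

### C.1 Proof of Lemma 2

Consider one step $w\mapsto w^+$. Put $a=\|w-u\|$, $a_+=\|w^+-u\|$ and $s=\|w^+-w\|$. Strong convexity at $u$ gives the left inequality below. Smoothness and strong convexity at $w$ give the right one:

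$$
\langle\nabla h(u),w^+-u\rangle+\frac\mu2a_+^2\le h(w^+)-h(u)\le\langle\nabla h(w),w^+-u\rangle+\frac L2s^2-\frac\mu2a^2.
$$

Optimality of $u$ gives $\langle\nabla F(u),w^+-u\rangle\ge0$. Using the hypothesis, we obtain

$$
\frac\mu2(a^2+a_+^2)\le\langle g(w),w^+-u\rangle+Ea_++\frac L2s^2.
$$

The projection satisfies

$$
\eta\langle g(w),w^+-u\rangle\le\langle w-w^+,w^+-u\rangle=\tfrac12(a^2-a_+^2-s^2).
$$

Substitute this, and use $\eta L\le1$ and $Ea_+\le\frac\mu2a_+^2+\frac{E^2}{2\mu}$. The result is

$$
a_+^2\le(1-\eta\mu)a^2+\eta\mu\,(E/\mu)^2.
$$

After $T$ steps the squared distance is at most $\tau^2+(E/\mu)^2$. ∎

### C.2 Proof of Lemma 3

Say that a random vector $X$ has *scale* $\sigma$ if $\mathbb Ee^{\theta X_k}\le e^{\theta^2\sigma_k^2/2}$ for all $\theta$ and $k$, where $\sum_k\sigma_k^2=\sigma^2$. Its coordinates may be dependent. Those with $\sigma_k=0$ vanish and can be ignored. For an independent standard Gaussian $Z$,

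$$
\mathbb Ee^{X_k^2/(4\sigma_k^2)}=\mathbb Ee^{ZX_k/(\sqrt2\sigma_k)}\le\mathbb Ee^{Z^2/4}=\sqrt2.
$$

Jensen's inequality with weights $\sigma_k^2/\sigma^2$, followed by Markov's inequality, gives

$$
\Pr[\|X\|\ge s]\le\sqrt2\,e^{-s^2/(4\sigma^2)}. \tag{8}
$$

Scales are supplied by independence of the samples and Hoeffding's lemma: if $|Y|\le b$, then $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{\theta^2b^2/2}$.

**(i)** By Assumption 3, the vector has scale $\hat L/\sqrt{n|G|}$. Apply (8).

**(ii)** The stacked vector $X(w)=|G|^{-1/2}(\xi_i(w))_{i\in G}$ has scale $\sigma=\hat L/\sqrt n$. By Assumption 2, $X(w)-X(w')$ has scale $L\|w-w'\|\sqrt{d/n}$.

For $j\ge0$, let $\delta_j=2^{-j}\hat L/(L\sqrt d)$. By the usual volume bound, $\mathcal W$ contains a $\delta_j$-net $N_j$ with

$$
|N_j|\le(1+2D/\delta_j)^d\le e^{2^jx}.
$$

For $v\in N_0$, put $Y_{0,v}=X(v)$. For $j\ge1$ and $v\in N_j$, put $Y_{j,v}=X(v)-X(v')$, where $v'$ is a nearest point of $N_{j-1}$. Each $Y_{j,v}$ has scale $2^{1-j}\sigma$.

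We may assume $e^{-x}\le1/3$, since otherwise the claim is trivial. By (8) and a union bound, except with probability $\sqrt2\sum_{j\ge0}e^{-2^jx}\le3e^{-x}$,

$$
\|Y_{j,v}\|<4\sqrt2\cdot2^{-j/2}\sigma\sqrt x\qquad\text{for all }j\text{ and }v\in N_j.
$$

Summing along the chain of nearest points bounds $\|X\|$ on $\bigcup_jN_j$ by $\frac{4\sqrt2}{1-2^{-1/2}}\sigma\sqrt x<20\sigma\sqrt x$. This set is dense in $\mathcal W$ and $X$ is continuous, so the bound holds on $\mathcal W$. ∎

### C.3 Proof of Lemma 4

**(i)** By the rearrangement inequality, sorting both $x$ and $y$ does not increase $\|x-y\|$. After sorting, the difference of the trimmed means is an average of at least $(1-2\beta)J$ of the numbers $x_i-y_i$. Apply Cauchy–Schwarz.

**(ii)** The mean minus the trimmed mean equals $J^{-1}\sum_i(x_i-\operatorname{TrMean}_\beta(x))$, summed over the discarded entries. At most $\beta J$ terms are positive and at most $\beta J$ are negative. Each has magnitude at most $2b$. ∎

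## D Counterexamples

These are not used in the proof of Theorem 1.

### D.1 Proof of Proposition 1

Let $\mathcal W=[0,3]^3$, $w_0=0$, $\mathbf 1=(1,1,1)$ and $K=3/\beta$. For $k=1,2,3$, put

$$
v_k=(3K+1)e_k-K\mathbf 1,\qquad A_k=I+v_kv_k^\top.
$$

Since $\langle v_k,\mathbf 1\rangle=1$, the vector $A_k\mathbf 1$ has $k$-th coordinate $2K+2$ and other coordinates $1-K$.

Take two clusters $c=1,2$, each with $J=3n\ge1/\beta$ machines, and let $t=n$. For each $k$, a third of the machines in cluster $c$ have the deterministic loss

$$
\tfrac12(w-c\mathbf 1)^\top A_k(w-c\mathbf 1).
$$

Then $\epsilon_1=0$ and $\epsilon_2=\sqrt3$. Assumptions 1–3 hold with $\mu=1$ and with $L,\hat L$ depending only on $\beta$. Fix $\lambda=\sqrt3/2$, $\eta=1/L$, and any $T$ for which $\Delta>0$. As $n\to\infty$, condition (2) holds and the right side of (3) tends to zero.

There is no sampling error, so the proof of Lemma 1 gives $\mathcal C_0=\mathcal C^\star$. Within a cluster, each coordinate of the vectors $A_k\mathbf 1$ takes the value $2K+2$ on $J/3$ machines and $1-K$ on the others. Let $r=\lfloor\beta J\rfloor\ge\beta J/2$.

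- If $r\le J/3$, the values kept after trimming sum to $4J/3-r(K+3)<0$.
- If $r>J/3$, only the value $1-K<0$ is kept.

The gradients at $0$ are $-cA_k\mathbf 1$, so their trimmed mean is positive in every coordinate. Each projected step therefore returns to $0$. Both cluster models equal $0$, and `REFINE` outputs a single cluster. ∎

### D.2 Proof of Proposition 2

Fix $\theta\in(0,\frac12]$. Let $\mathcal W=[-1,1]$ and $f(w;z)=\frac12(w-z)^2$, where $z\in\{-1,1\}$ has mean $\theta$ in one cluster and $-\theta$ in the other. Give each cluster $2n^2$ machines, and take $t=n^2$, $\lambda=\theta$, $\eta=1$ and $T\ge1$. Then $\mu=L=1$, $\hat L=2$ and $\Delta=\Delta'=\theta/4$. Condition (2) holds for large $n$.

Exchanging two machines from different clusters gives a second instance with a different true partition. Let $P$ and $Q$ be the laws of the data in the two instances. They differ in $2n$ samples. By Cauchy–Schwarz, the two error probabilities of any algorithm sum to at least

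$$
\sum\min(P,Q)\ge\frac12\Big(\sum\sqrt{PQ}\Big)^2=\frac12(1-\theta^2)^{2n}\ge\frac12e^{-4n\theta^2}.
$$

In both instances the right side of (3) is at most $\exp\big(-n\theta\min\{b_2,a_3/2\}/8+o(n)\big)$. Letting $n\to\infty$ gives $\min\{b_2,a_3/2\}\le32\theta=256\Delta/\hat L$. ∎
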